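# QUADRATIC TRACKING WITH $L^0(\Omega)$ CONTROL COST: A SHORT PROOF OF THE ITO–KUNISCH THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic tracking with a combined $L^2$ and $L^0$ control cost is considered for a well-posed linear state equation without control constraints. Ito and Kunisch proved that the relaxed optimality system is solvable, that it yields an optimal control if the switching set has measure zero, and that the measure of this set bounds the loss due to relaxation. These results are derived here from one function, which is affine in a density and quadratic in the tracking residual, and from one completion of squares. Monotone operators, convex envelopes, and nonsmooth calculus are not needed. Uniqueness of the optimal control is obtained if the switching set is null or the control operator is injective, and is shown to fail in general.

**Key words.** $L^0$ minimization, optimal control, sparsity, relaxed control, saddle point

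**AMS subject classifications.** 49J20, 49J35, 49J45, 49K20

## 1. Introduction.

Charging a control for the measure of its support is a direct way of making it sparse. Such a cost is not weakly lower semicontinuous, and an optimal control need not exist [9, section 4.5]. The basic existence theorem is due to Ito and Kunisch [7]. It concerns quadratic tracking for a linear equation whose operator is an isomorphism, with unconstrained controls and control cost $\frac\alpha2\|u\|^2+\beta\operatorname{meas}\{u\ne0\}$, where $\alpha,\beta>0$. The relaxed optimality system determines a unique state and adjoint state. The associated control is optimal if a certain switching set $\mathcal S$ is null, and it is always within $\beta\operatorname{meas}\mathcal S$ of being optimal [7, Proposition 2.6, Theorems 2.7 and 2.12]. Our purpose is to give a simpler proof of these statements under the same assumptions.

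The argument in [7] relies on sum, composition, and surjectivity theorems for maximal monotone operators, an approximation of the data, and separate estimates on several subsets of the domain. Later proofs convexify the control cost. Clason, Ito, and Kunisch [4, Proposition 2.1, Lemma 2.2, Appendix A] use Fenchel conjugates, the subdifferential sum rule, and the pointwise calculus for integral functionals. Casas and Wachsmuth [2, section 4.1], who also admit semilinear equations and control bounds, compute the convex envelope and its directional derivative and resolve the resulting variational inequality case by case.

We relax the indicator function of the support to a density $\theta$ with values in $[0,1]$. For fixed $\theta$ the optimality system is linear, and the threshold rule for the control merely says that $\theta$ minimizes an affine functional. Apart from the invertibility of a coercive operator, the only tool in the proof of the main theorem is the Banach–Alaoglu theorem.

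The devices which we combine come from other settings. In finite-dimensional sparse regression, the min-max formulation and the relaxation of its binary variables are due to Pilanci, Wainwright, and El Ghaoui [8]; see also [1]. Densities in max-min design problems go back at least to [3]. Our variation along a segment is the classical one from minimax theory [6, Chapter VI]. Wachsmuth [10] takes the control support as an independent variable, and his Lemma 3.5 and Corollary 4.5 are inequalities closely related to identity (2.8) below. The contribution here is the short proof which results from this combination.

The paper is arranged as follows. The relaxed system is solved in section 2.1, and the main theorem is proved in section 2.2. Section 2.3 is a supplement on the maximum principle and uniqueness for the same problem. The other topics of [7], namely the maximum principle for nonlinear equations, control bounds, and $H^1$ regularization, are not treated. No result of the cited papers is used in the proofs.

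## 2. Quadratic tracking with $L^0(\Omega)$ cost.

Let $\Omega\subset\mathbb R^n$ be a bounded domain, and let $X\subset L^2(\Omega)\subset X^*$ be a Gelfand triple of real Hilbert spaces with compact embeddings. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. Throughout we assume that
$$
E\in\mathcal L(X,X^*)\text{ is an isomorphism},\quad B\in\mathcal L(L^2(\Omega)),\quad g\in X^*,\quad z\in L^2(\Omega),\quad \alpha,\beta>0 .
$$
For $u\in L^2(\Omega)$ let $x(u)$ solve $Ex+Bu=g$, and let $\chi_u$ be the indicator function of $\{u\neq0\}$. The problem is
$$
\min_{u\in L^2(\Omega)}\ J(u)=\frac12\|x(u)-z\|^2+\frac\alpha2\|u\|^2+\beta\int_\Omega\chi_u\,d\omega. \tag{2.1}
$$
We set $K=E^{-1}B\in\mathcal L(L^2(\Omega))$ and $f=E^{-1}g-z$. Then $z-x(u)=Ku-f$ and $K^*=B^*(E^*)^{-1}$.

### 2.1. The relaxed optimality system.

Put $\gamma=\sqrt{2\alpha\beta}$ and $\Theta=\{\theta\in L^\infty(\Omega):0\le\theta\le1\}$. We seek $(x,p,u,\theta)\in X\times X\times L^2(\Omega)\times\Theta$ such that
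$$
Ex+Bu=g,\qquad E^*p+x=z,\qquad u=-\frac{\theta}{\alpha}B^*p, \tag{2.2}
$$
$$
\theta=1\ \text{ a.e. on }\{|B^*p|>\gamma\},\qquad \theta=0\ \text{ a.e. on }\{|B^*p|<\gamma\}. \tag{2.3}
$$
Thus $u$ equals $-B^*p/\alpha$ above the threshold, vanishes below it, and lies between these two values at the threshold. This is the inclusion [7, (2.23)], with $u$ the selection for which the state equation holds. Every such selection is of the above form: take $\theta=-\alpha u/B^*p$ on $\{|B^*p|\ge\gamma\}$ and $\theta=0$ elsewhere. As in [7], we call $u$ a relaxed control.

The proof is built on the function
$$
L(\theta,y)=\int_\Omega\theta\Big(\beta-\frac{(K^*y)^2}{2\alpha}\Big)d\omega-\frac12\|y\|^2-(f,y),\qquad \theta\in\Theta,\ y\in L^2(\Omega).
$$
Its quadratic part in $y$ is $-\frac12(A_\theta y,y)$, where $A_\theta=I+\frac1\alpha K\theta K^*$ is self-adjoint and $A_\theta\ge I$. Hence $\|A_\theta^{-1}\|\le1$, and $L(\theta,\cdot)$ has the unique maximizer
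$$
y_\theta=-A_\theta^{-1}f .
$$

**PROPOSITION 2.1.** *System (2.2)–(2.3) has a solution $(x^*,p,u^*,\theta^*)$. The pair $(x^*,p)$ is unique, and*
$$
\|x^*\|_X+\|p\|_X\le C\big(\|g\|_{X^*}+\|z\|\big)
$$
*with $C$ independent of $(g,z)$.*

*Proof.* In terms of $y=z-x$, system (2.2) reads
$$
p=(E^*)^{-1}y,\qquad u=-\frac\theta\alpha K^*y,\qquad y=Ku-f .
$$
Inserting the second equation into the third gives $y=y_\theta$. Condition (2.3) states that $\theta$ minimizes the affine function $L(\cdot,y)$ over $\Theta$, because $K^*y=B^*p$. The solutions of (2.2)–(2.3) therefore correspond exactly to the pairs $(\theta^*,y^*)$ with
$$
L(\theta^*,y)\le L(\theta^*,y^*)\le L(\theta,y^*)\qquad\text{for all }\theta\in\Theta,\ y\in L^2(\Omega). \tag{2.4}
$$

Each $L(\cdot,y)$ is weak\* continuous, since the coefficient of $\theta$ belongs to $L^1(\Omega)$. So $V(\theta)=\max_yL(\theta,y)$ is weak\* lower semicontinuous, and it has a minimizer $\theta^*$ on the weak\* compact set $\Theta$. With $y^*=y_{\theta^*}$ the left inequality in (2.4) holds.

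For the right one, fix $\theta\in\Theta$, and for $t\in(0,1]$ put $\theta_t=(1-t)\theta^*+t\theta$ and $y_t=y_{\theta_t}$. Then
$$
L(\theta^*,y_t)\le V(\theta^*)\le V(\theta_t)=(1-t)L(\theta^*,y_t)+tL(\theta,y_t),
$$
and thus $L(\theta^*,y_t)\le L(\theta,y_t)$. As $t\to0$ we have $A_{\theta_t}\to A_{\theta^*}$ in operator norm, hence $y_t\to y^*$, and (2.4) follows.

If $(\theta_1,y_1)$ and $(\theta_2,y_2)$ both satisfy (2.4), then
$$
L(\theta_1,y_1)\le L(\theta_2,y_1)\le L(\theta_2,y_2)\le L(\theta_1,y_2).
$$
Since $y_1$ is the only maximizer of $L(\theta_1,\cdot)$, we get $y_2=y_1$. So $x^*=z-y^*$ and $p=(E^*)^{-1}y^*$ are unique. The estimate follows from $\|y^*\|\le\|f\|$, $\|u^*\|\le\|K\|\|f\|/\alpha$, and $x^*=E^{-1}(g-Bu^*)$. ∎

### 2.2. Existence of an optimal control.

We fix a solution from Proposition 2.1 and write
$$
q=B^*p,\qquad \mathcal S=\{\omega:|q(\omega)|=\gamma\},\qquad y^*=z-x^*,\qquad m=L(\theta^*,y^*).
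$$

**THEOREM 2.2.** *Under the assumptions stated at the beginning of section 2, the following hold.*

(i) *If $\operatorname{meas}\mathcal S=0$, then $u^*$ is the unique solution of (2.1), and it satisfies the optimality system*
$$
Ex^*+Bu^*=g,\qquad E^*p+x^*=z,\qquad 
u^*=\begin{cases}-B^*p/\alpha&\text{a.e. on }\{|B^*p|\ge\gamma\},\\ 0&\text{a.e. on }\{|B^*p|<\gamma\}.\end{cases} \tag{2.5}
$$

(ii) *Whatever the measure of $\mathcal S$,*
$$
J(u)>J(u^*)-\beta\operatorname{meas}\mathcal S\qquad\text{for all }u\in L^2(\Omega),\ u\ne u^*. \tag{2.6}
$$

*Proof.* For all $u,y\in L^2(\Omega)$ we have
$$
J(u)=L(\chi_u,y)+\frac12\|Ku-f-y\|^2+\frac1{2\alpha}\int_\Omega\chi_u(\alpha u+K^*y)^2\,d\omega, \tag{2.7}
$$
as is seen by expanding the two squares and using $\chi_uu=u$ and $(Ku,y)=(u,K^*y)$. Taking $y=y^*$ and subtracting $m$ gives
$$
J(u)-m=\frac12\|x(u)-x^*\|^2+\frac1{2\alpha}\int_\Omega\chi_u(\alpha u+q)^2\,d\omega+\int_\Omega(\chi_u-\theta^*)\Big(\beta-\frac{q^2}{2\alpha}\Big)d\omega. \tag{2.8}
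$$
The last integrand is nonnegative by (2.3), and so $J\ge m$.

Now insert $u^*=-\theta^*q/\alpha$. The first term on the right is zero. Outside $\mathcal S$ we have $\chi_{u^*}=\theta^*\in\{0,1\}$, and both integrands vanish. On $\mathcal S$ we have $q^2/(2\alpha)=\beta$. Therefore
$$
J(u^*)-m=\beta\int_{\mathcal S\cap\{\theta^*>0\}}(1-\theta^*)^2\,d\omega. \tag{2.9}
$$

If $\operatorname{meas}\mathcal S>0$, this is strictly less than $\beta\operatorname{meas}\mathcal S$, and (2.6) follows from $J\ge m$.

If $\operatorname{meas}\mathcal S=0$, then $J(u^*)=m$, and (2.2)–(2.3) reduces to (2.5). Moreover, if $J(u)=m$, then the last term in (2.8) forces $\chi_u=\theta^*$, and the middle term forces $u=-\chi_uq/\alpha=u^*$. This proves (i), and also (2.6) in the remaining case. ∎

*Remark* 2.3. Proposition 2.1 and Theorem 2.2 contain [7, Proposition 2.6, Theorems 2.7 and 2.12]. Their proofs did not use the compactness of the embedding of $X$. The steps of the convexification approach in [2, 4] are bypassed for two reasons. The function $L$ is a polynomial, so no nonsmooth optimality condition has to be derived and brought into pointwise form. Further, (2.7) compares $L$ directly with the original cost, so neither the convex envelope nor the conjugate of that cost has to be computed.

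### 2.3. Maximum principle and uniqueness.

When $\mathcal S$ has positive measure, (2.8) still describes all solutions of (2.1), once $m$ is known to be the infimum. Here compactness is used, together with the standard approximation of a density by indicator functions. We write $|s|_0=1$ for $s\neq0$ and $|0|_0=0$.

**THEOREM 2.4.** *Under the assumptions of Theorem 2.2 we have $\inf J=m$. A control $u$, with adjoint state $p_u$ given by $E^*p_u+x(u)=z$, solves (2.1) if and only if*
$$
u(\omega)\in\operatorname*{argmin}_{s\in\mathbb R}\Big(\frac\alpha2s^2+\beta|s|_0+(B^*p_u)(\omega)\,s\Big)\qquad\text{for a.e. }\omega\in\Omega. \tag{2.10}
$$
*If $B$ is injective, then (2.1) has at most one solution.*

*Proof.* Partition $\mathbb R^n$ into cubes $Q$ of side $1/j$. In each $\mathcal S\cap Q$ choose a subset of measure $\int_{\mathcal S\cap Q}\theta^*d\omega$. Let $\chi_j$ be the indicator function of the union of these subsets with $\{|q|>\gamma\}$, and put $u_j=-\chi_jq/\alpha$.

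The function $\chi_j-\theta^*$ is bounded by $1$, vanishes outside $\mathcal S$, and has integral zero over each $\Omega\cap Q$. Testing with the dense set $C_c(\Omega)$ shows that it tends weakly to zero in $L^2(\Omega)$. Since $|q|=\gamma$ on $\mathcal S$, we obtain $u_j\rightharpoonup u^*$, and compactness of $K$ gives $x(u_j)\to x^*$ in $L^2(\Omega)$. Both integrals in (2.8) vanish for $u_j$, and hence $J(u_j)\to m$.

For $r\in\mathbb R$ we have
$$
\frac\alpha2s^2+\beta|s|_0+rs=|s|_0\Big(\frac{(\alpha s+r)^2}{2\alpha}+\beta-\frac{r^2}{2\alpha}\Big).
$$
Thus (2.10) holds exactly when $(x(u),p_u,u,\chi_u)$ solves (2.2)–(2.3). In that case we may use this solution in the proof of Theorem 2.2, and (2.9) shows that $u$ is optimal.

Conversely, if $u$ is optimal, then $J(u)=m$ and all three terms in (2.8) vanish. The first gives $x(u)=x^*$ and hence $p_u=p$. The other two show that $(x^*,p,u,\chi_u)$ solves (2.2)–(2.3). Finally, $x(u)=x^*$ implies $Bu=Bu^*$, and so $u=u^*$ if $B$ is injective. ∎

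In [7, Theorem 2.11] uniqueness is asserted with no condition on $B$ or $\mathcal S$. The following example shows that some condition is necessary. It does not affect the results of [7] listed in Remark 2.3.

*Example* 2.5. Let $\Omega=(0,1)$, $X=H^1_0(\Omega)$, and $E=-d^2/d\omega^2$. Let $Bu$ be the constant function with value $\int_0^1u\,d\omega$, and choose $\alpha=2$, $\beta=1$, $g=\frac12$, and $z=-24$. Then $\gamma=2$.

The functions $x^*=0$ and $p=-12\,\omega(1-\omega)$ satisfy $E^*p+x^*=z$ and $B^*p=-2$, so that $\mathcal S=\Omega$. If $u^*=\theta^*$ is the indicator function of any set of measure $\frac12$, then (2.2)–(2.3) holds, and the right-hand side of (2.9) is zero. Each of these infinitely many controls is therefore optimal.

## REFERENCES

[1] D. Bertsimas and B. Van Parys, *Sparse high-dimensional regression: Exact scalable algorithms and phase transitions*, Ann. Statist., 48 (2020), pp. 300–323.

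[2] E. Casas and D. Wachsmuth, *Analysis of optimal control problems with an $L^0$ term in the cost functional*, arXiv:2002.04921, 2020.

[3] J. Céa and K. Malanowski, *An example of a max-min problem in partial differential equations*, SIAM J. Control, 8 (1970), pp. 305–316.

[4] C. Clason, K. Ito, and K. Kunisch, *A convex analysis approach to optimal controls with switching structure for partial differential equations*, ESAIM Control Optim. Calc. Var., 22 (2016), pp. 581–609; numbering as in arXiv:1702.07540.

[5] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216, 2020 (background on the convex calculus used in [4]).

[6] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, SIAM, Philadelphia, 1999.

[7] K. Ito and K. Kunisch, *Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost*, SIAM J. Control Optim., 52 (2014), pp. 1251–1275.

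[8] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, *Sparse learning via Boolean relaxations*, Math. Program., 151 (2015), pp. 63–87.

[9] D. Wachsmuth, *Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost*, SIAM J. Control Optim., 57 (2019), pp. 854–879; numbering as in arXiv:1806.00297.

[10] D. Wachsmuth, *A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost*, arXiv:2211.12246, 2022.
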